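# Exchanging the two points in a Bregman projection onto a translated cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a closed convex cone $K$ in a Euclidean space, the orthogonal projection of $y$ onto $K+x$ equals the orthogonal projection of $x$ onto $K^\oplus+y$. Bauschke carried this identity over to Bregman projections by passing from a Legendre function to its conjugate. We ask when it holds, for all interior points $x$ and $y$ of the domain, with the *same* Legendre function on both sides. The second cone may be any closed convex cone, and it may depend on $y$.

We give a complete answer in finite dimensions, assuming no smoothness beyond the Legendre property. The function and the cone must split together into pieces of four kinds: trivial cones, half-lines, quadratic functions, and log-determinant barriers of symmetric cones. The same list describes when the generally nonconvex feasible sets of Bauschke's dual problem are, within the domain, the translates of one cone.

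*Keywords:* Bregman projection; Convex cone; Convex duality; Euclidean Jordan algebra; Legendre function; Symmetric cone

## 1. Introduction

The following data are fixed:

$$X \text{ is a Euclidean space of dimension } J\ge1,\qquad K\subseteq X \text{ is a nonempty closed convex cone},$$

$$f:X\to\,]-\infty,+\infty] \text{ is Legendre},\qquad U=\operatorname{int}\operatorname{dom}f .$$

We write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ for the Bregman distance. If a closed convex set $C$ meets $U$ and $y\in U$, then $P^f_C(y)$ denotes the minimizer of $D_f(\cdot,y)$ over $C$. The positive dual cone of $K$ is $K^\oplus$.

Extending a result of Della Pietra, Della Pietra and Lafferty, Bauschke [3] proved that for $x,y\in U$,

$$P^f_{K+x}(y)=\operatorname*{arg\,min}_{s\in S(y)}D_f(x,s),\qquad S(y):=\{s\in U:\nabla f(s)-\nabla f(y)\in K^\oplus\}. \tag{1}$$

The right side becomes a Bregman projection once $f$ is replaced by $f^*$. In the original variables, $S(y)$ need not be convex, and the unknown sits in the second argument of $D_f$. For the energy $\frac12\|\cdot\|^2$ both difficulties disappear, and (1) reads $P_{K+x}(y)=P_{K^\oplus+y}(x)$ [3, Remark 3.3]. This suggests a question.

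*For which $f$ and $K$ are there closed convex cones $M_y$ such that*

$$P^f_{K+x}(y)=P^f_{M_y+y}(x)\qquad\text{for all }x,y\in U\,? \tag{2}$$

We call (2) the *exchange identity*. It has nonquadratic solutions, such as $-\ln\det$ together with the positive semidefinite cone. Theorem 3.1 lists all solutions and shows that $M_y$ never depends on $y$. In particular, an irreducible proper cone of dimension at least two admits a nonquadratic solution exactly when it is symmetric.

The proof has three stages. First, (2) forces $\nabla f$ to map the translates of each exposed face of $K$ into affine subspaces of the same dimension. Next, after the evident summands are split off, this flatness makes $f$ three times continuously differentiable. Finally, the third derivative defines a product in which complementary vectors multiply to zero. Such a product either vanishes or makes $K$ symmetric.

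For the energy, the operation $(x,y)\mapsto P_{K+x}(y)$ was studied by Németh and Németh [12], following Gowda, Sznajder and Tao. For positive definite matrices, formula (5) below is the invariant join of Allamigeon, Gaubert, Goubault, Putot and Stott [2]. Our contribution is the completeness of the list.

The closest earlier classification known to us is that of self-scaled barriers [13], due to Hauser, Güler, Lim and Schmieta; see [6,7]. It starts from a smooth, self-concordant, logarithmically homogeneous function on $\operatorname{int}K$. We assume none of this, and we do not prescribe the domain. Condition (iii) of Theorem 3.1 says that $\nabla f$ is an order isomorphism, which links our result to three other works. Kai [9] and Walsh [17] characterized symmetric cones by order-reversing maps defined on the whole interior of the cone. Mori and Šemrl [10] described local order isomorphisms for the Loewner order. In (2), by contrast, the cone is arbitrary and no fixed second order is given.

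Section 2 collects tools. Section 3 states the theorem and proves all implications but one, and Section 4 proves the remaining one. Section 5 contains consequences and two limiting examples. Unexplained terminology is that of [14].

## 2. A tool kit

We abbreviate $g=\nabla f$ and $U^*=\operatorname{int}\operatorname{dom}f^*$. The map $g:U\to U^*$ is a strictly monotone homeomorphism with inverse $\nabla f^*$, and $\|g\|$ blows up at the boundary of $U$ [14, Section 26]. Hence $U$ is *maximal*: the function $f|_U$ has no $C^1$ extension to a larger open convex set.

### 2.1. Projections and direct sums

**Fact 2.1** ([3, Theorem 3.1]). *Let $x,y,z\in U$. Then $P^f_{K+x}(y)\in U$, and $z=P^f_{K+x}(y)$ if and only if*

$$z-x\in K,\qquad g(z)-g(y)\in K^\oplus,\qquad \langle z-x,g(z)-g(y)\rangle=0 .$$

*Furthermore, $D_f(x,y)=\min D_f(K+x,y)+\min D_f(x,S(y))$.*

The pair $(f,K)$ is the *direct sum* of pairs $(f_i,K_i)$ on nonzero subspaces $X_i$ if

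$$X=\bigoplus_i X_i,\qquad K=\bigoplus_i K_i,\qquad f\Big(\sum_i x_i\Big)=\sum_i f_i(x_i),$$

with each $f_i$ Legendre. It is *indecomposable* if it is not a direct sum of two pairs. The subspaces need not be orthogonal. However, $D_f$, $P^f_C$ and $S(y)$ do not depend on the inner product, so we may make them orthogonal when convenient.

**Lemma 2.2** (Splitting). *Let $X=X_1\oplus X_2$. Suppose $\langle g(x+v)-g(x),w\rangle=0$ whenever $x,x+v\in U$, $v\in X_1$ and $w\in X_2$. Then $f(x_1+x_2)=f_1(x_1)+f_2(x_2)$ with Legendre functions $f_i$ on $X_i$.*

**Proof.** We may assume $X_1\perp X_2$. Let $U_i$ be the projection of $U$ onto $X_i$. The $X_2$-component of $g(x_1+x_2)$ depends only on $x_2$. This vector field is locally a gradient on the convex set $U_2$, so it equals $\nabla f_2$ for some $f_2$. The derivative of $f(x_1+x_2)-f_2(x_2)$ along $X_2$ vanishes. Since $U$ is convex, this difference is a function $f_1(x_1)$.

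Locally each $f_i$ is a slice of $f$ plus a constant, so it is $C^1$ and strictly convex. Maximality gives $U=U_1+U_2$, and the $f_i$ inherit the blow-up of the gradient. Take closures. □

**Lemma 2.3** (Flat images). *Let $V$ be a subspace. Suppose every $p\in U$ has a convex neighbourhood in $(p+V)\cap U$ whose image under $g$ is convex. Then $g((p+V)\cap U)$ is a relatively open subset of an affine subspace $g(p)+G(p)$, with $\dim G(p)=\dim V$. The subspace $G(p)$ depends continuously on $p$, and $X=V\oplus G(p)^\perp$.*

**Proof.** By invariance of domain, the first assertion holds near each point of $(p+V)\cap U$. By connectedness, the affine subspace is the same at all these points. Choose $v_i\in V$ such that the vectors $g(p+v_i)-g(p)$ form a basis of $G(p)$. They stay independent when $p$ is perturbed, which gives continuity. If $v\in V\cap G(p)^\perp$, then $\langle g(p+tv)-g(p),v\rangle=0$ for small $t$, so $v=0$. □

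### 2.2. Automatic smoothness

The next proof follows Járai's method for functional equations [8]. The geometric hypothesis serves to produce an equation to which that method applies.

**Lemma 2.4** (Smoothness). *Suppose that for every subspace $V\ne X$ at least one of the following holds.*

(a) *There are linearly independent $e,e'\notin V$ such that $g$ maps each segment in $U$ parallel to $e$ or $e'$ into a line.*

(b) *There are $e\notin V$ and $n\in X$ such that $g(x+te)=g(x)+tn$ whenever $x,x+te\in U$.*

*Then $f$ is $C^3$ on $U$.*

**Proof.** Fix $x_0\in U$. We claim that for each $k\le J$ there is a representation

$$g(x)=\Psi\big(s,g(x+A_1s),\dots,g(x+A_rs)\big)\qquad(x\in W,\ s\in\Sigma). \tag{3}$$

Here $W$ is an open neighbourhood of $x_0$, the set $\Sigma\subseteq\mathbb R^m$ is open and nonempty, $\Psi$ is $C^\infty$ on an open set, and each $A_i:\mathbb R^m\to X$ is linear of rank at least $k$.

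For $k=0$ take $r=1$ and $A_1=0$. Given (3), fix $s_0\in\Sigma$. For each $i$ with $V=\operatorname{ran}A_i\neq X$, we rewrite $g(u)$ for $u$ near $x_0+A_is_0$.

In case (b), use $g(u)=g(u+te)-tn$.

In case (a), let $(t_1,\dots,t_4)$ range over a small open box near $0$ on which $t_1\ne t_2$ and $t_3\neq t_4$. The line through $g(u+t_1e)$ and $g(u+t_2e)$ contains $g(u)$. So does the line through $g(u+t_3e')$ and $g(u+t_4e')$. These lines are distinct, since otherwise the images of two crossing segments would overlap in an interval. Thus $g(u)$ is the point of the first line nearest to the second. That point is a $C^\infty$ function of the four given points as long as the lines are not parallel.

Substitute these expressions into (3), with new parameters for each $i$, and shrink $W$ and $\Sigma$. The new linear maps are $(s,t)\mapsto A_is+t_je$ or $(s,t)\mapsto A_is+t_je'$, and their rank exceeds that of $A_i$. This proves the claim. From now on all $A_i$ are surjective.

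The monotone map $g$ is differentiable almost everywhere by Mignot's theorem [15, Theorem 12.65]. Preimages of null sets under $A_i$ are null, so for some $s\in\Sigma$ the map $g$ is differentiable at every $x_0+A_is$. By (3), it is differentiable at $x_0$. As $x_0$ was arbitrary, $g$ is differentiable on $U$, and

$$Dg(x)=\sum_iB_i(x,s)\,Dg(x+A_is), \tag{4}$$

where the $B_i$ are partial derivatives of $\Psi$, evaluated as in (3).

The map $Dg$ is of Baire class one, so its discontinuities form a meagre set. Preimages of meagre sets under $A_i$ are meagre. Choosing $s$ accordingly in (4) shows that $Dg$ is continuous at $x_0$. Thus $g$ is $C^1$, and so are the $B_i$.

Finally, multiply (4) by $\rho(s)$, where $\rho\in C_c^\infty(\Sigma)$ has integral one, and integrate. In the $i$th term substitute $s=\sigma-C_i(x-x_0)$, where $A_iC_i=\mathrm{Id}$. That term becomes

$$\int\rho\big(\sigma-C_i(x-x_0)\big)\,B_i\big(x,\sigma-C_i(x-x_0)\big)\,Dg(x_0+A_i\sigma)\,d\sigma ,$$

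which is $C^1$ in $x$ near $x_0$. Hence $g$ is $C^2$. □

### 2.3. Cones

A closed convex cone is *proper* if it has interior points and contains no line. The *exposed faces* of $K$ are the sets $K\cap\beta^\perp$ with $\beta\in K^\oplus$. They include $K$ and $K\cap(-K)$. A proper cone is generated by its extreme rays, and each extreme ray is a limit of exposed rays [14, Section 18].

For constant $L$, the following lemma goes back to Schneider and Vidyasagar [16].

**Lemma 2.5** (Invariance). *Let $L(t)$ be a continuous family of linear operators. Suppose $\langle\beta,L(t)a\rangle=0$ whenever $a\in K$, $\beta\in K^\oplus$ and $\langle a,\beta\rangle=0$. Then a solution of $v'=L(t)v$ that lies in $K$ at one time lies in $K$ at all times.*

**Proof.** Write $v=a-\beta$ with $a\in K$, $\beta\in K^\oplus$ and $a\perp\beta$ [11]. The function $d=\operatorname{dist}(v,K)^2=\|\beta\|^2$ satisfies $d'=-2\langle\beta,Lv\rangle=2\langle\beta,L\beta\rangle$. Hence $|d'|\le2\|L\|d$, and Gronwall's inequality applies. □

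A proper cone is *symmetric* if it is self-dual for some inner product and its linear automorphisms act transitively on its interior.

**Fact 2.6** ([5, Chapters II and III]). *Let $K=K^\oplus$ be symmetric and put $\Omega=\operatorname{int}K$. Then $X$ carries a Euclidean Jordan product $uv$, with unit $\mathbf 1$ and self-adjoint multiplication operators, whose cone of squares is $K$. The algebra is an orthogonal sum of simple ideals. If it is simple, the following hold, with $Q$ denoting the quadratic representation.*

(i) *$\langle u,v\rangle=c\operatorname{tr}(uv)$ for some $c>0$. The function $h=-c\ln\det$ on $\Omega$ satisfies $\nabla h(w)=-w^{-1}$, $\nabla^2h(w)=Q(w)^{-1}=Q(w^{-1})$ and $D^3h(\mathbf 1)[u,v,w]=-2\langle uv,w\rangle$.*

(ii) *For $w\in\Omega$, the operator $Q(w)$ is a positive definite automorphism of $K$, it maps $\mathbf 1$ to $w^2$, and $h\circ Q(w)-h$ is constant.*

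(iii) *Every element of the identity component of the automorphism group of $K$ has the form $Q(w)k$, with $w\in\Omega$ and $k$ orthogonal.*

## 3. Exchange for a translated cone

We call $(f,K)$ *elementary*, with *partner cone* $M$, in each of the following cases.

- **(E0)** $f$ is arbitrary, and $(K,M)$ is $(\{0\},X)$ or $(X,\{0\})$.
- **(E1)** $J=1$, $f$ is arbitrary, and $K=M$ is a half-line.
- **(E2)** $f(x)=\frac12\langle Ax,x\rangle+\ell(x)$, with $A$ symmetric positive definite and $\ell$ affine. The cone $K$ is arbitrary and $M=A^{-1}K^\oplus$.
- **(E3)** $X$ is a simple Euclidean Jordan algebra with $J>1$, and $\Omega$ is the interior of its cone of squares. The function is $f(x)=-c\ln\det(x-a)+\ell(x)$ on $a+\Omega$ and $+\infty$ elsewhere, with $c>0$ and $\ell$ affine. The cone $K=M$ is $\operatorname{cl}\Omega$ or $-\operatorname{cl}\Omega$.

**Theorem 3.1** (Exchange for a translated cone). *For a Legendre function $f$ and a closed convex cone $K$ in the Euclidean space $X$, the following are equivalent.*

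(i) *For each $y\in U$ there is a closed convex cone $M_y$ such that $P^f_{K+x}(y)=P^f_{M_y+y}(x)$ for all $x\in U$.*

(ii) *There is a closed convex cone $M$ such that $P^f_{K+x}(y)=P^f_{M+y}(x)$ for all $x,y\in U$.*

(iii) *There is a closed convex cone $M$ such that $S(y)=(M+y)\cap U$ for all $y\in U$.*

(iv) *There is a closed convex cone $M$ such that, for all $x,y\in U$,*
$$D_f(x,y)=\inf D_f(K+x,y)+\inf D_f\big(x,(M+y)\cap U\big).$$

(v) *$(f,K)$ is a direct sum of elementary pairs.*

*In that case each of the cones $M_y$ and $M$ equals the direct sum of the partner cones.*

**Proof.** (v)⇒(ii). Projections onto direct sums are computed componentwise, so we may assume that the pair is elementary. Case (E0) is immediate. In (E1), both projections are the larger of $x$ and $y$ in the order given by $K$. Case (E2) is the identity for the energy of the inner product $\langle A\cdot,\cdot\rangle$.

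In (E3) we may assume $f=h$. By Fact 2.6(ii), we may also assume $x=\mathbf 1$. Let $y=\sum y_ic_i$ be a spectral decomposition and put $z=\sum z_ic_i$. Here $z_i=\max\{1,y_i\}$ if $K=\operatorname{cl}\Omega$, and $z_i=\min\{1,y_i\}$ otherwise. Then $z-\mathbf 1$ and $y^{-1}-z^{-1}$ are orthogonal elements of $K$. So are $z-y$ and $\mathbf 1-z^{-1}$. By Fact 2.1, both projections equal $z$. For $a=0$, $K=\operatorname{cl}\Omega$ and general $x$, this gives

$$P^f_{K+x}(y)=P^f_{K+y}(x)=Q(x^{1/2})\max\{\mathbf 1,Q(x^{-1/2})y\}, \tag{5}$$

where the maximum is applied to the eigenvalues.

(ii)⇒(i) is trivial.

(ii)⇒(iii). More generally, assume (i). By Fact 2.1, $P^f_{K+x}(y)=x$ exactly when $x\in S(y)$. Hence

$$S(y)=(M_y+y)\cap U. \tag{6}$$

A cone is determined by its points near $0$, so (6) also shows that $M_y$ is unique.

(iii)⇔(iv). By Fact 2.1, (iv) says that $\inf D_f(x,(M+y)\cap U)=\min D_f(x,S(y))$ for all $x,y\in U$. So (iii) implies (iv). Conversely, $D_f(x,s)=D_{f^*}(g(s),g(x))$, and the closed convex function $D_{f^*}(\cdot,g(x))$ has $g(x)$ as its only minimizer. Thus $D_f(x,s_n)\to0$ implies $s_n\to x$. The two sets in (iii) are closed in $U$, so they are the zero sets of the two infima.

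(iii)⇒(ii). For $p,q\in U$, the hypothesis reads

$$q-p\in M\iff g(q)-g(p)\in K^\oplus. \tag{7}$$

Let $a\in K$ and $b\in M$, with $p,p+a\in U$. For small $t>0$,

$$f(p+a+tb)-f(p+a)-f(p+tb)+f(p)=\int_0^1\langle g(p+sa+tb)-g(p+sa),a\rangle\,ds\ge0 .$$

Dividing by $t$ and letting $t\to0$ gives $g(p+a)-g(p)\in M^\oplus$. The same argument for $f^*$ gives the converse. Therefore

$$q-p\in K\iff g(q)-g(p)\in M^\oplus. \tag{8}$$

Now let $z=P^f_{K+x}(y)$ and $b=z-y$. By Fact 2.1, (7) and (8), we have $b\in M$ and $g(z)-g(x)\in M^\oplus$. It remains to show that these two vectors are orthogonal.

Put $F=K\cap(g(z)-g(y))^\perp$ and $V=\operatorname{span}F$, so that $z-x\in V$. For $p\in U$ and small $a\in\operatorname{ri}F$, the set $U\cap(p-a+K)\cap(p+a-K)$ is a convex neighbourhood of $p$ in $p+V$. Its image is convex by (8). Hence Lemma 2.3 supplies subspaces $G(p)$.

Let $p(t)=z-tb$ for $0\le t\le1$. The vectors $g(z)-g(p(t))$ and $g(p(t))-g(y)$ lie in $K^\oplus$, and their sum annihilates $F$. Hence $g(p(t))-g(z)\in V^\perp$. Decompose $b=c(t)+w(t)$ with $c(t)\in V$ and $w(t)\in G(p(t))^\perp$; both parts are continuous in $t$. Put $q(t)=p(t)+\int_0^tc$. For small $t\ge0$,

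$$D_f(q,p)=f(q)-f(p)-\langle g(z),q-p\rangle ,$$

and the derivative of the right side is $-\langle g(q)-g(p),w\rangle=0$. So $q(t)=p(t)$ for small $t$, which forces $c(0)=0$. Thus $b\perp G(z)$, and $G(z)$ contains $g(z)-g(x)$.

(i)⇒(v). Suppose $(f,K)$ is a direct sum of two pairs. Then $S(y)$ is the sum of the corresponding sets in $X_1$ and $X_2$. By (6), $M_y=(M_y\cap X_1)\oplus(M_y\cap X_2)$, so both summands satisfy (i). By induction on $J$, it suffices to treat indecomposable pairs. This is Theorem 4.2 below. □

## 4. Exchange for an indecomposable pair

In this section we add one assumption:

- condition (i) of Theorem 3.1 holds, and hence so does (6).

**Lemma 4.1** (Faces have flat images). *Let $F$ be an exposed face of $K$, and put $F'=K^\oplus\cap F^\perp$. Then Lemma 2.3 applies to $V=\operatorname{span}F$, and the resulting subspaces $G_F(p)$ satisfy*

$$G_F(p)=G_F(q)\quad\text{if}\quad p-q\in\operatorname{span}F\quad\text{or}\quad g(p)-g(q)\in\operatorname{span}F'. \tag{9}$$

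*If $\operatorname{span}F'=F^\perp$, then $G_F$ is constant on $U$.*

**Proof.** Since $F$ is exposed, $K\cap\beta^\perp=F$ for every $\beta\in\operatorname{ri}F'$. Take $y,z\in U$ with $g(z)-g(y)\in\operatorname{ri}F'$, and put $N(y,z)=M_y^\oplus\cap(z-y)^\perp$. By (6), $z-y\in M_y$. Applying Fact 2.1 to both sides of (2) gives, for $x\in U$,

$$z-x\in F\iff g(z)-g(x)\in N(y,z).$$

Thus $g((z-F)\cap U)$ is convex. Every $z\in U$ admits such a $y$, and every $p\in U$ lies in $z-\operatorname{ri}F$ for some $z\in U$. So Lemma 2.3 applies, and $G_F(z)=\operatorname{span}N(y,z)$. The first case of (9) follows at once.

For the second case, fix $p\in U$. Choose $y,r\in U$ such that $g(p)-g(y)$ and $g(r)-g(p)$ lie in $\operatorname{ri}F'$. Let $z$ be close to $p$, with $g(z)-g(p)\in\operatorname{span}F'$. Then $g(z)-g(y)$ and $g(r)-g(z)$ also lie in $\operatorname{ri}F'$.

By (6), $r\in z+M_z$. For small $\varepsilon>0$, the point $r_\varepsilon=r+\varepsilon(r-z)$ therefore lies in $S(z)\subseteq S(y)\subseteq y+M_y$. If $n\in N(y,r)$, the affine function $\langle n,\cdot-y\rangle$ is nonnegative at $z$ and $r_\varepsilon$ and vanishes at $r$. It must then vanish at $z$. Hence $N(y,r)\subseteq N(y,z)$, and comparing dimensions gives $G_F(z)=G_F(r)$.

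So $G_F\circ g^{-1}$ is locally constant on each convex set $(g(p)+\operatorname{span}F')\cap U^*$. This proves (9).

Finally, suppose $\operatorname{span}F'=F^\perp$ and let $p,q\in U$. The point $r=P^f_{V+p}(q)$ satisfies $r-p\in V$ and $g(r)-g(q)\in F^\perp$. By (9), $G_F(p)=G_F(r)=G_F(q)$. □

The last assertion applies to $F=K$ and to $F=K\cap(-K)$. When $K$ is proper, it also applies to every direct summand of $K$.

**Theorem 4.2** (Exchange for an indecomposable pair). *If $(f,K)$ is indecomposable and satisfies Theorem 3.1(i), then it is elementary.*

**Proof.** *Step 1: reduction to proper cones.* Take $F=K\cap(-K)$ or $F=K$. By Lemmas 4.1 and 2.2, $f$ splits along $X=\operatorname{span}F\oplus G_F^\perp$. In both cases $K=F\oplus(K\cap G_F^\perp)$. Indecomposability forces $\operatorname{span}F$ to be $\{0\}$ or $X$. Outside cases (E0) and (E1), we may therefore assume that $K$ is proper and $J\ge2$.

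*Step 2: $f$ is $C^3$.* We verify the hypothesis of Lemma 2.4 for a subspace $V\ne X$. If two exposed rays lie outside $V$, then (a) holds by Lemma 4.1. Otherwise exactly one exposed ray $\mathbb R_+e$ lies outside $V$. Then $V$ is a hyperplane and $K=\mathbb R_+e\oplus(K\cap V)$.

By Lemma 4.1, $G_{\mathbb R_+e}=\mathbb Rn$ and $G_{K\cap V}=Y$ are constant. Since $g$ is an open map, $X=\mathbb Rn\oplus Y$. Write $g=\varphi n+\gamma$ accordingly. In the decomposition $X=\mathbb Re\oplus V$, the function $\varphi$ depends only on the first component and $\gamma$ only on the second.

For $w\in V$ and small $s,t$, compute $f(x+te+sw)-f(x+te)-f(x+sw)+f(x)$ by integrating along $w$, and again by integrating along $e$. The result is

$$s\big(\varphi(x+te)-\varphi(x)\big)\langle n,w\rangle=t\,\langle\gamma(x+sw)-\gamma(x),e\rangle. \tag{10}$$

If $n\perp V$, Lemma 2.2 would decompose $(f,K)$. So $\langle n,w\rangle\ne0$ for some $w\in V$. By (10), $\varphi$ is locally affine, hence affine. Thus (b) holds, and $f$ is $C^3$.

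*Step 3: a product that annihilates complementary vectors.* Put $H=\nabla^2f$, and let $U_0$ be the open set on which $H$ is invertible. Since $g$ is injective, the constant rank theorem shows that $U_0$ is dense in $U$. If $D^3f$ vanishes on $U_0$, then $f$ is quadratic on $U$. Maximality gives $U=X$, and we are in case (E2). We assume from now on that this is not so.

For $x\in U_0$, define an inner product, a commutative product, and operators $L_x(u)$ by

$$\langle u,v\rangle_x=\langle H(x)u,v\rangle,\qquad \langle u\circ v,w\rangle_x=D^3f(x)[u,v,w],\qquad L_x(u)v=u\circ v .$$

Each $L_x(u)$ is self-adjoint for $\langle\cdot,\cdot\rangle_x$. The dual cone of $K$ for this inner product is $M=H(x)^{-1}K^\oplus$. We claim that

$$a\in K,\quad b\in M,\quad\langle a,b\rangle_x=0\quad\Longrightarrow\quad a\circ b=0. \tag{11}$$

Put $\beta=H(x)b$ and $F=K\cap\beta^\perp$, so that $a\in F$ and $\beta\in F'$. On $U_0$ we have $G_F(p)=H(p)\operatorname{span}F$. By (9), this subspace is constant along $x+ta'$ for every $a'\in F$. It is also constant along the curve $g^{-1}(g(x)+t\beta)$, whose initial velocity is $b$.

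Differentiating $H(\cdot)a$ along these curves shows that $a\circ a'$ and $a\circ b$ lie in $\operatorname{span}F$. But then

$$\langle a\circ b,a'\rangle_x=\langle a\circ a',\beta\rangle=0\qquad\text{for all }a'\in F,$$

so $a\circ b=0$. This proves (11).

By (11), all the operators $L_x(u)$ satisfy the hypothesis of Lemma 2.5. In particular, $\exp L_x(u)$ is an automorphism of $K$. Being self-adjoint, it is also an automorphism of $M$.

*Step 4: $K$ is self-dual.* Fix $x\in U_0$ with $D^3f(x)\neq0$. From here on we use $\langle\cdot,\cdot\rangle_x$ as the inner product of $X$ and drop the subscript. Thus $H(x)=\mathrm{Id}$ and $M=K^\oplus$.

Let $\mathbb R_+e=K\cap b^\perp$ be an exposed ray, with $b\in M$. By (11), $\exp(tL(e))$ fixes $b$, so it preserves this ray. Hence

$$e\circ e=\lambda(e)e$$

for a scalar $\lambda(e)$. By passing to limits, the same holds on every extreme ray of $K$.

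Let $\mu$ be the largest or the smallest eigenvalue of $L(e)$. The projector onto its eigenspace is a limit of positive multiples of $\exp(tL(e))$, so it maps $M$ into $M$. As $M$ spans $X$, this eigenspace contains a nonzero $b\in M$. If $\mu\ne\lambda(e)$, then $b\perp e$, and (11) gives $\mu=0$. Therefore

$$\text{the spectrum of }L(e)\text{ lies between }0\text{ and }\lambda(e). \tag{12}$$

These arguments apply equally to the extreme rays of $M$.

Form the bipartite graph whose vertices are the extreme rays of $K$ and those of $M$. Join $\mathbb R_+e\subseteq K$ to $\mathbb R_+e'\subseteq M$ when $\langle e,e'\rangle>0$. We have

$$\lambda(e)\langle e,e'\rangle=\langle L(e')e,e\rangle, \tag{13}$$

and likewise with $e$ and $e'$ interchanged. By (12), the sign of $\lambda$ is constant on each component of the graph. Since the product is nonzero, (12) also shows that this sign is nonzero on some component.

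Let $K_1$ and $M_1$ be generated by the rays in that component, and let $K_2$ and $M_2$ be generated by the remaining rays. Put $X_i=\operatorname{span}K_i$. Then $K_1\perp M_2$ and $K_2\perp M_1$. Because $K$ and $M$ both span $X$, it follows that

$$K=K_1\oplus K_2,\qquad M=M_1\oplus M_2,\qquad X_1=M_2^\perp,\qquad X_2=M_1^\perp .$$

For $a\in K_1$ and $b\in M_2$, (11) gives $\langle u\circ a,b\rangle=\langle u,a\circ b\rangle=0$. So every $L(u)$ preserves $X_1$, and similarly $X_2$. Consequently $X_1\circ X_2\subseteq X_1\cap X_2=\{0\}$.

Identity (13) is valid for an arbitrary vector $e'$. Taking $e$ extreme in $K_1$ and $e'\in X_2$ gives $X_1\perp X_2$. By Lemma 4.1, $G_{K_1}$ is constant, and its value at $x$ is $X_1$. Lemma 2.2 now splits $(f,K)$ along $X_1\oplus X_2$. Hence $K_2=M_2=\{0\}$, and the graph is connected.

Thus $\lambda$ has a single nonzero sign $\epsilon$ on all extreme rays of $K$ and $M$. By (12) and (13), any two extreme vectors of $K$ have nonnegative inner product, and so do any two extreme vectors of $M$. This gives $K\subseteq M$ and $M\subseteq K$.

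*Step 5: $K$ is symmetric.* By (12), $\epsilon L(b)$ is positive semidefinite for every $b\in K$. Let $a\in\operatorname{int}K$, and suppose $L(a)v=0$. For each extreme vector $e$, there is $\delta>0$ with $a-\delta e\in K$. Hence $L(e)v=0$, and

$$\lambda(e)\langle e,v\rangle=\langle e,L(e)v\rangle=0 .$$

So $v=0$, and $L(a)$ is invertible.

The derivative of $u\mapsto\exp(L(u))a$ at $0$ is $L(a)$. Every orbit of the automorphism group in $\Omega=\operatorname{int}K$ is therefore open. Since $\Omega$ is connected, there is only one orbit, and Fact 2.6 applies. A nontrivial decomposition into orthogonal ideals would disconnect the graph of Step 4, so the Jordan algebra is simple.

*Step 6: identification of $f$.* Let $U_1$ be the component of $U_0$ containing $x$. Along a smooth path $p(t)$ in $U_1$, the vector $v(t)=H(p(t))^{-1}a$ solves $v'=-L_{p(t)}(p'(t))v$. By Lemma 2.5, each $H(p)$ with $p\in U_1$ lies in the identity component of the automorphism group of $K$. Fact 2.6 and uniqueness of the polar decomposition give

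$$H(p)=\nabla^2h(q(p)),\qquad q(p)=(H(p)\mathbf 1)^{-1/2}\in\Omega ,$$

and $q$ is $C^1$.

Differentiating this equation shows that $D^3h(q)[Dq(p)u,v,w]$ is symmetric in $u$ and $v$. Put $T=Q(q^{1/2})$ and $B=T^{-1}Dq(p)T$. By Fact 2.6(i) and (ii), we obtain $(Bu)v=(Bv)u$ for the Jordan product. Taking $v=\mathbf 1$ gives $Bu=mu$, where $m=B\mathbf 1$.

Writing $\Lambda(v)$ for Jordan multiplication by $v$, we now have $\Lambda(v)\Lambda(m)=\Lambda(mv)$. Taking adjoints shows that $\Lambda(m)$ commutes with every $\Lambda(v)$. Its eigenspaces are thus ideals, and simplicity yields $Dq(p)=\kappa(p)\,\mathrm{Id}$.

In coordinates, each $q_j$ depends locally on $p_j$ alone, and $\kappa=q_1'(p_1)=q_2'(p_2)$. So $\kappa$ is constant and $q(p)=\kappa p+b$ on $U_1$. Here $\kappa\ne0$, because $D^3f(x)\ne0$.

The equation $Q(\kappa p+b)H(p)=\mathrm{Id}$ extends by continuity to the closure of $U_1$ in $U$. Hence $U_1$ is closed in $U$, and $U_1=U$. It follows that $f(p)-\kappa^{-2}h(\kappa p+b)$ is affine on $U$. Maximality gives $\kappa U+b=\Omega$. If $\kappa<0$, reverse the sign of the Jordan product, which replaces $\Omega$ by $-\Omega$. We are in case (E3). □

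## 5. Consequences and limitations

**Corollary 5.1** (Symmetric cones). *Let $J\ge2$, and let $K$ be a proper cone that is not a direct sum of two nonzero cones. Some nonquadratic Legendre function satisfies the exchange identity for $K$ if and only if $K$ is symmetric. The functions that do so are exactly those in* (E3).

**Proof.** Every pair $(f,K)$ is indecomposable, and (E0) and (E1) are excluded. Apply Theorem 3.1 and Fact 2.6. □

For example, take the positive semidefinite cone of order at least two. The exchange identity holds for $-\ln\det$ and fails for the negative von Neumann entropy.

**Corollary 5.2** (Commutativity and associativity). *For $x,y\in U$, write $x\vee y=P^f_{K+x}(y)$.*

(i) *The operation $\vee$ is commutative if and only if $(f,K)$ is a direct sum of pairs of type* (E1)*, type* (E2) *with $AK=K^\oplus$, and type* (E3).

(ii) *Suppose $K$ is proper. Then $\vee$ is associative if and only if $(f,K)$ is a direct sum of pairs of type* (E1).

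**Proof.** (i) This is Theorem 3.1 with $M=K$.

(ii) For a direct sum of pairs of type (E1), the operation is a coordinatewise maximum. Conversely, let $\vee$ be associative. It is idempotent, and Fact 2.1 gives

$$p\vee q=q\iff q-p\in K,\qquad p\vee q=p\iff g(p)-g(q)\in K^\oplus .$$

Put $u=x\vee y\vee x$. Then $(x\vee y)\vee u=u$ and $u\vee(x\vee y)=x\vee y$. Since $K$ contains no line, $u=x\vee y$. Similarly, $u\vee(y\vee x)=u$ and $(y\vee x)\vee u=y\vee x$. Since $K^\oplus$ contains no line, $u=y\vee x$.

So $\vee$ is commutative, and $z=x\vee y$ is the least upper bound of $x$ and $y$ in $U$ for the order given by $K$. If $w\in X$ is any upper bound, then $z+t(w-z)$ is an upper bound in $U$ for small $t>0$. Hence $w-z\in K$. By translation and scaling, $X$ is a vector lattice, so $K$ is simplicial by Yudin's theorem [1, Chapter 3].

This excludes (E3) from the decomposition in (i), because those cones have infinitely many extreme rays. A self-dual simplicial cone has mutually orthogonal generators, so each summand of type (E2) splits into pairs of type (E1). □

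**Remark 5.3** (Self-scaled barriers). Suppose $f$ is $C^2$ on $U$, with invertible Hessians satisfying $\nabla^2f(x)M=K^\oplus$ for a fixed closed convex cone $M$. Integrating along segments in $U$ and in $U^*$ gives (7), so Theorem 3.1 applies. Self-scaled barriers have this property with $M=K$; see [6, Theorem 1.2]. Thus this Hessian condition alone forces the log-determinant form, apart from summands of types (E0)–(E2).

**Remark 5.4** (Cones cannot be replaced by convex sets in (i)). Let $K=\mathbb R^2_+$ and $f(x)=\ln(1+e^{x_1}+e^{x_2})$. Then

$$S(y)=\{s:\ f(s)-s_j\le f(y)-y_j\text{ for }j=1,2\}.$$

This set is closed and convex. Its boundary contains a strictly convex arc, so it is not a translated cone.

Let $z=P^f_{K+x}(y)$ and $\lambda_j=(e^{z_j}-e^{x_j})/(1+e^{x_1}+e^{x_2})$. By Fact 2.1, $\lambda_j\ge0$, and $\lambda_j=0$ unless the $j$th constraint is active at $z$. Direct calculation gives

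$$g(x)-g(z)=\sum_j\lambda_j\,(g(z)-\mathbf e_j),$$

where $\mathbf e_1,\mathbf e_2$ is the standard basis. So $g(x)-g(z)$ is normal to $S(y)$ at $z$, which characterizes the Bregman projection [4, Proposition 3.16]. Hence $P^f_{K+x}(y)=P^f_{S(y)}(x)$ for all $x$ and $y$, although $(f,K)$ is not in the list.

**Remark 5.5** (The cone in (iii) must be fixed). Keep $K=\mathbb R^2_+$, and let $f$ be the conjugate of the function in Remark 5.4. Writing $s_0=1-s_1-s_2$, and likewise for $y_0$, we have $g_j(s)=\ln(s_j/s_0)$. Therefore

$$S(y)=\{s\in U:\ s_jy_0\ge y_js_0\text{ for }j=1,2\}.$$

This is the intersection of $U$ with a cone with vertex $y$, but the cone varies with $y$. By Theorem 3.1, the exchange identity fails. So dependence on $y$ can be allowed in condition (i), but not in condition (iii).
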